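\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Hel}{\mathsf{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\Ric}{\mathrm{Ric}}
\newcommand{\Rm}{\mathrm{Rm}}
\newcommand{\sfK}{\mathsf{K}}
\newcommand{\sfG}{\mathsf{G}}
\newcommand{\discK}{\widehat{\mathsf{K}}}
\newcommand{\esc}{\varepsilon_{\mathsf{score}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of Polynomial Convergence\\ for Riemannian Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

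\begin{document}
\maketitle

\begin{abstract}
A Riemannian diffusion model samples from a distribution on a manifold by running a geodesic random walk whose drift is a learned score. \citet{xu2026} proved that an $L_2$-accurate score and a polynomially small stepsize make the output accurate in total variation. Their proof combines stochastic calculus on manifolds, pointwise estimates of Li--Yau type, and a quantitative parametrix expansion. We give a short proof that needs none of these. We measure the error of each step in Hellinger distance, where it is controlled by Taylor's formula for the square root of the density, the Bochner identity, and the maximum principle. The argument gives an explicit polynomial. It also removes three hypotheses: the bounds on the derivatives of the curvature, the bound on the diameter, and the pointwise bound on the score estimate.
\end{abstract}

\section{Introduction}

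A diffusion model \citep{sohl2015,ho2020} is built from two processes. The \emph{forward} process turns a sample $X_0\sim p_0$ into noise, passing through laws $p_t$. The \emph{reverse} process starts from noise and retraces these laws, guided by an estimate of the \emph{score} $\nabla\log p_t$. In Euclidean space, polynomially many reverse steps are known to suffice whenever the estimate is accurate in $L_2$ \citep{chen2023,benton2024}.

For data on a compact Riemannian manifold, \citet{bortoli2022} introduced Riemannian score-based generative models (RSGMs). Here the forward process is Brownian motion, and a reverse step sends a Gaussian tangent vector through the exponential map. Their Wasserstein guarantee requires an exponentially small stepsize. \citet{xu2026} obtained the first polynomial guarantee, in total variation (TV) and for arbitrary data.

The proof of \citet{xu2026}, which is the only one we know of, is long. It compares processes by Girsanov's theorem, but a geodesic step is not given as a Brownian motion with drift. The proof therefore builds an intermediate diffusion with a localized frozen drift. It compares that diffusion with the reverse process by It\^o calculus, and with the sampler by a parametrix expansion. This leads to the question:
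\begin{center}
\emph{Can the sampler be compared with the exact reverse chain directly, one step at a time?}
\end{center}

\subsection{Our contribution}

We make such a comparison and obtain a short, self-contained proof of the main theorem of \citet{xu2026}. Let the manifold have dimension $d$, sectional curvatures in $[-K,K]$ and injectivity radius at least $1/K$. With stepsize $h$, early stopping time $\delta$, and any horizon $T$ allowed by their theorem, the output $Y_0$ satisfies
\[
\TV\big(p_\delta,\mathsf{Law}(Y_0)\big)\le \varepsilon+5\esc+C'd^2(K^4+\delta^{-1})\sqrt{hT}.
\]
Table~\ref{tab} compares the two proofs. We use only textbook facts without proof, and they are listed in Section~\ref{sec:back}.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
 & \textbf{\citet{xu2026}} & \textbf{This work}\\
\midrule
Summing errors & Girsanov with an auxiliary SDE & Hellinger chain rule\\
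Drift discretization & It\^o calculus, exit times & Taylor's formula for $\sqrt{p_t}$\\
Score regularity & Li--Yau, Hamilton, Han--Zhang & integrated Bochner identity\\
Brownian motion simulation & parametrix, Volterra series & two explicit barriers\\
Initialization & Li--Yau, volume comparison & the same barriers\\
\midrule
Geometric upper bounds & $\Rm,\nabla\Rm,\nabla^2\Rm$, diameter & sectional curvature\\
Score estimate & $L_2$ error and a pointwise bound & $L_2$ error\\
\bottomrule
\end{tabular}
\caption{Tools (top) and hypotheses (bottom) of the two proofs. Both assume a lower bound on the injectivity radius.}
\label{tab}
\end{table}

\paragraph{Techniques.}
Three observations make the proof short. (i) Hellinger errors add in squares along a Markov chain, so an error of $O(h)$ per step is enough. The Hellinger distance is also a metric, so the sources of error can be separated without constructing a process between them. (ii) The geodesic flow preserves the law of a uniform point with a Gaussian velocity. The drift error is therefore a Taylor remainder in $L^2$, and only \emph{averages} of derivatives of $p_t$ are needed. (iii) An error of $O(h)$ does not require identifying any correction term of the heat kernel. It suffices to trap the kernel between two Gaussians.

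\subsection{Related works}

\paragraph{Convergence of diffusion models.}
The Girsanov approach with $L_2$-accurate scores is developed in \citet{chen2023} and \citet{benton2024}, and \citet{liyan2025} give a Euclidean analysis in discrete time. On manifolds, \citet{cheng2022} and \citet{zhan2026} study the geodesic Euler--Maruyama scheme in Wasserstein and pathwise distances, and \citet{guan2026} prove TV rates for the deterministic flow matching sampler. The closest work is \citet{xu2026}. The theorem, the sampler with resets, and the division into initialization, score, drift and simulation errors all come from that paper. We use none of its lemmas.

\paragraph{Origins of the tools.}
The Hellinger chain rule is due to \citet{jayram2009}; see also \citet[Lemma D.2]{foster2024}. We prove the TV form that we need by Le Cam's device of expanding square roots of likelihood ratios \citep[Chapter 7]{vaart1998}, which also motivates our expansion of $\sqrt{p_t}$. One-step Hellinger bounds for a Euclidean diffusion sampler appear in \citet{lee2026}. Invariance under the geodesic flow is the principle behind Hamiltonian Monte Carlo on manifolds \citep{girolami2011}. Comparison of heat kernels with radial sub- and supersolutions goes back to \citet{debiard1976} and \citet{cheeger1981}. Our moment bound is an integrated argument in the tradition of \citet{bakry1985}, \citet{liyau1986} and \citet{villani2000}.

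\section{Backgrounds}\label{sec:back}

Throughout, $A\lesssim B$ means $A\le CB$ with a universal constant $C$, and $\xi$ is a standard Gaussian vector in dimension $d$.

\subsection{Distances between measures}

For finite measures $P,Q$, define the total variation and Hellinger distances by
\[
\TV(P,Q)=\int|\rmd P-\rmd Q|,\qquad \Hel^2(P,Q)=\int\big(\sqrt{\rmd P}-\sqrt{\rmd Q}\big)^2 .
\]
Both $\TV$ and $\Hel$ are metrics, neither increases when the same Markov kernel is applied to $P$ and $Q$, and $\Hel^2\le\TV$. For a kernel $P$, write $\pi\otimes P$ for the joint law $\pi(\rmd x)P(x,\rmd y)$. Then
\begin{gather}
\Hel^2(\pi\otimes P,\pi\otimes Q)=\int\Hel^2\big(P(x,\cdot),Q(x,\cdot)\big)\,\pi(\rmd x),\label{eq:cond}\\
\Hel^2\big(\cN(hv,hI),\cN(hv',hI)\big)=2-2\rme^{-h|v-v'|^2/8}\le \tfrac h4|v-v'|^2.\label{eq:gauss}
\end{gather}

\subsection{Geometry and notation}

Let $\cM$ be a compact connected Riemannian manifold of dimension $d$ without boundary. As in \citet{xu2026}, its Riemannian volume $\mu$ is assumed to have total mass one. We write $\Delta$ for the Laplace--Beltrami operator and $|\cdot|$ for the Hilbert--Schmidt norm of a tensor. We use three classical facts \citep{chavel2006,petersen2016}.

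\paragraph{Liouville's theorem.}
Let $m$ be the law on $T\cM$ of $(x,u)$, where $x\sim\mu$ and $u\sim\cN(0,hI)$ in $T_x\cM$. The geodesic flow $\Phi_\tau$ preserves the natural volume of $T\cM$ and the speed $|u|$, so it preserves $m$.

\paragraph{Bochner's identity.}
For every smooth function $\ell$,
\begin{equation}\label{eq:bochner}
\tfrac12\Delta|\nabla\ell|^2=|\nabla^2\ell|^2+\langle\nabla\ell,\nabla\Delta\ell\rangle+\Ric(\nabla\ell,\nabla\ell).
\end{equation}

\paragraph{Laplacian comparison.}
Suppose that the sectional curvatures lie in $[-K,K]$ and the injectivity radius is at least $1/K$, where $K\ge1$. Put $\kappa=dK$, so that $\Ric\ge-\kappa$. Let $\rho$ be the distance from a fixed point, and let $z=\sqrt K\rho$. For $0<\rho<1/K$,
\[
(d-1)\,z\cot z\le\rho\,\Delta\rho\le(d-1)\,z\coth z .
\]
The density $J$ of $\mu$ in normal coordinates equals $1$ at the center and satisfies $\rho\,\partial_\rho\log J=\rho\Delta\rho-(d-1)=\Delta(\rho^2/2)-d$. For $z\le1$, both $z\cot z$ and $z\coth z$ are within $z^2/2$ of $1$. Hence
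\begin{equation}\label{eq:comp}
|\Delta(\rho^2/2)-d|\le\kappa\rho^2/2,\qquad|\log J|\le\kappa\rho^2/4\qquad(\rho<1/K).
\end{equation}

\subsection{Heat flow on $\cM$}

Let $H_t(x,y)$ be the heat kernel of $\frac12\Delta$, that is, the transition density of Brownian motion (BM). It is smooth, positive and symmetric. For any probability measure $p_0$, the forward process has densities
\[
p_t(y)=\int H_t(x,y)\,p_0(\rmd x),\qquad t>0,
\]
which are smooth, positive, and solve $\partial_tp_t=\frac12\Delta p_t$. We identify densities with the corresponding measures and write $s_t=\nabla\log p_t$.

If $\lambda_1$ is the smallest positive eigenvalue of $-\Delta$, the heat flow for time $t$ contracts mean-zero functions in $L^2(\mu)$ by the factor $\rme^{-\lambda_1t/2}$. The maximum principle says that a smooth function $w$ with $(\partial_t-\frac12\Delta)w\ge0$ stays nonnegative if it is nonnegative initially. See \citet{chavel1984} for these facts.

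\section{Main Result}

Fix $\delta>0$ and the grid $t_k=\delta+kh$, $0\le k\le N$, with $t_N=T$. Algorithm~\ref{alg} is the sampler analyzed by \citet{xu2026}. They generate its Gaussian vector through an orthonormal frame, whose choice does not affect the law.

\begin{algorithm}[ht]
\caption{The RSGM sampler with resets}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $Y_N\sim\mu$.
\FOR{$k=N,\dots,1$}
\STATE Draw $u_k\sim\cN\big(h\,\hat s_{t_k}(Y_k),\,hI\big)$ in $T_{Y_k}\cM$.
\STATE If $|u_k|\le h^{1/4}$, set $Y_{k-1}=\exp_{Y_k}(u_k)$. Otherwise \emph{reset}: draw $Y_{k-1}\sim\mu$.
\ENDFOR
\RETURN $Y_0$
\end{algorithmic}
\end{algorithm}

\begin{assumption}[Geometry]\label{as:geo}
For some $K\ge1$, the injectivity radius of $\cM$ is at least $1/K$ and all sectional curvatures lie in $[-K,K]$.
\end{assumption}

\begin{assumption}[Score error]\label{as:score}
The measurable vector fields $\hat s_{t_k}$ satisfy
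\[
\sum_{k=1}^N h\,e_k^2\le\esc^2,\qquad\text{where}\quad e_k^2\coloneqq\bbE_{x\sim p_{t_k}}|\hat s_{t_k}(x)-s_{t_k}(x)|^2 .
\]
\end{assumption}

\begin{theorem}\label{thm}
There are universal constants $C,C'>0$ with the following property. Let Assumptions~\ref{as:geo} and~\ref{as:score} hold, let $\varepsilon>0$, and let $T\ge\frac{C}{\lambda_1}\big(d\log(Kd)+1+\log\frac1\varepsilon\big)$. Then the output of Algorithm~\ref{alg} satisfies
\[
\TV\big(p_\delta,\mathsf{Law}(Y_0)\big)\le\varepsilon+5\esc+C'd^2(K^4+\delta^{-1})\sqrt{hT}.
\]
\end{theorem}

\paragraph{Relation to the original statement.}
Theorem~\ref{thm} contains Theorem~1 of \citet{xu2026}. Their regularity assumption includes the same injectivity bound and $\|\Rm\|_{L^\infty}\le K$, so it implies Assumption~\ref{as:geo}. Their score assumption is Assumption~\ref{as:score}, since the exact reverse process has law $p_{t_k}$ at time $t_k$. Their condition $T\ge\frac C{\lambda_1}(d\log(Kd)+K+\log\frac N\varepsilon)$ implies ours because $K,N\ge1$.

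\paragraph{Iteration complexity.}
For $\varepsilon\le1$, the error is at most $2\varepsilon+5\esc$ as soon as $N\ge C'^2d^4(K^4+\delta^{-1})^2T^2/\varepsilon^2$, and one may take $T=\widetilde O(d/\lambda_1)$.

\section{Proof Outline}

Let $c_0>0$ be a sufficiently small universal constant. We may assume that
\begin{equation}\label{eq:h}
h\le t_\star\coloneqq\frac{c_0}{d^2K^4}.
\end{equation}
Indeed, if $h>t_\star$ then $d^2K^4\sqrt{hT}>c_0$, and the theorem holds with $C'=2/c_0$ because $\TV\le2$.

Let $\discK_k$ be the kernel of step $k$ of Algorithm~\ref{alg}. Bayes' rule gives the exact reverse kernel
\[
\sfK_k(x,\rmd y)=\frac{p_{t_{k-1}}(y)H_h(y,x)}{p_{t_k}(x)}\,\mu(\rmd y),\qquad p_{t_k}\sfK_k=p_{t_{k-1}}.
\]
Both kernels have positive densities with respect to $\mu$. For $\discK_k$ this holds because $h^{1/4}<1/K$ and a reset has positive probability.

\paragraph{Step I. Reducing to a single step.}
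The following chain rule takes all averages along one of the two chains. This is what allows us to use Assumption~\ref{as:score}.

\begin{lemma}[Chain rule]\label{lem:chain}
Let $P_k,Q_k$, $1\le k\le N$, be Markov kernels on $\cM$ with positive densities. Let $\pi_N$ be a probability measure, and put $\pi_{k-1}=\pi_kP_k$. Then
\[
\TV(\pi_0,\ \pi_NQ_N\cdots Q_1)\le10\sqrt S,\qquad S\coloneqq\sum_{k=1}^N\Hel^2(\pi_k\otimes P_k,\ \pi_k\otimes Q_k).
\]
\end{lemma}

\paragraph{Step II. Separating the sources of error.}
Fix $k$ and write $t=t_k$. Let $\sfG_h(x,\cdot)$ be the law of $\exp_x(\sqrt h\,\xi)$. We pass from the exact step to the sampler's step through five laws of a pair $(x,y)\in\cM\times\cM$:
\begin{align*}
\Pi_0&:\quad y\sim p_{t-h},\ \text{then } x\sim H_h(y,\cdot);\\
\Pi_1&:\quad y\sim p_{t-h},\ \text{then } x\sim\sfG_h(y,\cdot);\\
\Pi_2&:\quad x\sim p_t,\ \text{then } y=\exp_xu\ \text{with } u\sim\cN(hs_t(x),hI);\\
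\Pi_3&:\quad \text{as }\Pi_2,\ \text{except that } y\sim\mu\ \text{when } |u|>h^{1/4};\\
\Pi_4&:\quad \text{as }\Pi_3,\ \text{with }\hat s_t\text{ in place of }s_t.
\end{align*}
By construction, $\Pi_0=p_t\otimes\sfK_k$ and $\Pi_4=p_t\otimes\discK_k$. It remains to bound the four consecutive distances, and the cost of starting from $\mu$ instead of $p_T$. Assumption~\ref{as:geo} and \eqref{eq:h} are in force from now on.

\paragraph{Step III. Bounding the initialization, score and reset errors.}
The first follows from the spectral gap, the second from \eqref{eq:gauss}, and the third from Markov's inequality.

\begin{lemma}\label{lem:init}
If $\lambda_1T\ge7d$, then $\TV(p_T,\mu)\le t_\star^{-d/4}\rme^{-\lambda_1T/4}$.
\end{lemma}

\begin{lemma}\label{lem:score}
We have $\Hel(\Pi_3,\Pi_4)\le\frac12\sqrt h\,e_k$ and $\Hel(\Pi_2,\Pi_3)\lesssim d^2(K+t_k^{-1})h$.
\end{lemma}

\paragraph{Step IV. Bounding the drift discretization error by Taylor's formula.}
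By Liouville's theorem, $\Pi_1$ and $\Pi_2$ lift to measures on $T\cM$ with explicit densities relative to $m$. The square roots of these densities are
\[
\sqrt{p_{t-h}(\exp_xu)}\qquad\text{and}\qquad\sqrt{p_t(x)}\,\exp\big(\tfrac12\langle s_t(x),u\rangle-\tfrac h4|s_t(x)|^2\big).
\]
Each equals $\sqrt{p_t(x)}\,\big(1+\frac12\langle s_t(x),u\rangle\big)$ up to an error of order $h$ in $L^2(m)$.

\begin{lemma}\label{lem:drift}
We have $\Hel(\Pi_1,\Pi_2)\lesssim d^2(K+t_{k-1}^{-1})h$.
\end{lemma}

\paragraph{Step V. Bounding the BM simulation error by the maximum principle.}
The comparison of $\Pi_0$ with $\Pi_1$ involves no drift. Up to a negligible additive term, $H_h$ lies between a slightly narrower and a slightly wider Gaussian (Lemma~\ref{lem:barrier}), which gives the last bound.

\begin{lemma}\label{lem:sim}
We have $\Hel(\Pi_0,\Pi_1)\lesssim d^2K^2h$.
\end{lemma}

The appendices prove these five lemmas and then add up the bounds.

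\section{Conclusion}

Polynomial convergence of Riemannian diffusion models follows from a one-step Hellinger estimate, whose proof needs only bounded sectional curvature and a positive injectivity radius. We leave two questions open.
\begin{itemize}
\item \emph{Dimension dependence.} We have not optimized the factor $d^2$ in Theorem~\ref{thm}. Can the nearly linear iteration complexity of \citet{benton2024} be matched on manifolds?
\item \emph{Weaker geometry.} The proofs of Lemmas~\ref{lem:score} and~\ref{lem:drift} use curvature only through $\Ric\ge-\kappa$. How much more is needed to simulate Brownian motion in polynomially many geodesic steps?
\end{itemize}

\appendix

\section{Preliminaries}

We prove the chain rule and two estimates on the heat flow.

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Let $Z_N,\dots,Z_0$ be the chain with initial law $\pi_N$ and kernels $P_k$. Writing $P_k,Q_k$ also for the densities, put
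\[
\zeta_k=\sqrt{(Q_k/P_k)(Z_k,Z_{k-1})}-1,\qquad R=\prod_k(1+\zeta_k).
\]
Then $\sum_k\bbE\zeta_k^2=S$, and $R^2$ is the likelihood ratio of the two path laws. Let $\bbE_k$ denote expectation given $Z_N,\dots,Z_k$. Since $\bbE_k(1+\zeta_k)^2=1$, we have $\bbE_k\zeta_k=-\frac12\bbE_k\zeta_k^2$. The differences $\zeta_k-\bbE_k\zeta_k$ are orthogonal, so $\bbE|\sum_k\zeta_k|\le\sqrt S+S/2$. Moreover,
\[
(1-R)_+\le\Big|\sum_k\zeta_k\Big|+4\sum_k\zeta_k^2 .
\]
This is clear if some $\zeta_k<-\frac12$. Otherwise it follows from $1-R\le-\log R$ and the inequality $\log(1+\zeta)\ge\zeta-\zeta^2$ for $\zeta\ge-\frac12$. The TV distance between the path laws is therefore
\[
2\,\bbE(1-R^2)_+\le4\,\bbE(1-R)_+\le4\sqrt S+18S .
\]
This is at most $10\sqrt S$ when $S\le1/9$. When $S>1/9$, the lemma follows from $\TV\le2$.
\end{proof}

\begin{lemma}[Moments of the score]\label{lem:mom}
Let $a(t)$, $b(t)$, $c(t)$ be the $L^2(p_t)$ norms of $\Delta p_t/p_t$, $|\nabla\log p_t|^2$ and $|\nabla^2\log p_t|$, respectively. For every $t>0$, each is at most $100\,d^2(K+t^{-1})$.
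\end{lemma}

\begin{proof}
Write $p=p_t$, $\ell=\log p$ and $q=\Delta p/p=\Delta\ell+|\nabla\ell|^2$, and let $\bbE$ denote integration against $p$.

\emph{Step I: $a$ controls $b$ and $c$.} Integration by parts gives $\bbE\,\Delta|\nabla\ell|^2=\bbE[q|\nabla\ell|^2]$ and $\bbE\langle\nabla\ell,\nabla\Delta\ell\rangle=-\bbE[q\Delta\ell]=\bbE[q|\nabla\ell|^2]-a^2$. Taking the expectation of \eqref{eq:bochner}, and using $\bbE|\nabla\ell|^2\le b$, we get
\[
c^2=a^2-\tfrac12\bbE\big[q|\nabla\ell|^2\big]-\bbE\,\Ric(\nabla\ell,\nabla\ell)\le a^2+\tfrac12ab+\kappa b .
\]
Since $|\Delta\ell|\le\sqrt d\,|\nabla^2\ell|$, we also have $b\le a+\sqrt d\,c$. Hence $b^2\le(2+2d)a^2+dab+2d\kappa b$. Either $b\le a$, or we may replace $a^2$ by $ab$ and divide by $b$. In both cases,
\begin{equation}\label{eq:bc}
b\le5d(a+\kappa),\qquad\text{and then}\qquad c^2\le6d(a+\kappa)^2 .
\end{equation}

\emph{Step II: $a$ decays.} Differentiating $a^2=\int(\Delta p)^2/p\,\rmd\mu$ in time and integrating by parts gives
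\[
(a^2)'=\int\Big(q\,\Delta(pq)-\tfrac12q^2\Delta p\Big)\rmd\mu=-\bbE|\nabla q|^2 .
\]
In particular, $a$ is nonincreasing. Also $a^2=\int q\,\Delta p\,\rmd\mu=-\bbE\langle\nabla q,\nabla\ell\rangle$, so Cauchy--Schwarz yields $a^4\le-(a^2)'\,b$.

Suppose that $a(t)>\kappa$. On all of $(0,t]$ we then have $a>\kappa$, hence $b\le10da$ by \eqref{eq:bc}, hence $(1/a)'\ge1/(20d)$. It follows that $a(t)\le20d/t$. In every case $a(t)+\kappa\le20d(K+t^{-1})$, and \eqref{eq:bc} completes the proof.
\end{proof}

For the second estimate, fix $x\in\cM$. Let $\rho$ be the distance from $x$, let $r=1/(2K)$, and let $B=\{\rho<r\}$. Define
\[
\varphi_t=(2\pi t)^{-d/2}\,\rme^{-\rho^2/(2t)}\,J^{-1}\mathbf 1_B,\qquad\theta_t=\kappa(\rho^2+td).
\]
Thus $\varphi_t$ is the density of the part of $\sfG_t(x,\cdot)$ that comes from tangent vectors shorter than $r$.

\begin{lemma}[Gaussian barriers]\label{lem:barrier}
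For $0<t\le t_\star$, everywhere on $\cM$,
\[
\rme^{-\theta_t}\varphi_t-t^2\le H_t(x,\cdot)\le\rme^{\theta_t}\varphi_t+2t^2 .
\]
\end{lemma}

\begin{proof}
Fix a smooth nondecreasing function $\chi$ with $\chi(z)=z$ on $[0,\frac12]$ that is constant on $[1,\infty)$. The function $\psi=r^2\chi\big(\rho^2/(2r^2)\big)$ is smooth on $\cM$, equals $\rho^2/2$ on $B$, and is at least $r^2/2$ off $B$. By \eqref{eq:comp}, $\psi+|\nabla\psi|^2+|\Delta\psi|\lesssim d$ everywhere. Define
\[
w_\pm=(2\pi t)^{-d/2}\exp\big(-\beta_\pm\psi\pm\kappa td/2\big),\qquad\beta_\pm=t^{-1}\mp\kappa .
\]
Since $\kappa t\le\frac12$, we have $\frac1{2t}\le\beta_\pm\le\frac3{2t}$. With $L=\partial_t-\frac12\Delta$, differentiation gives
\begin{equation}\label{eq:Lw}
\frac{Lw_\pm}{w_\pm}=\frac{\psi}{t^2}-\frac{\beta_\pm^2}{2}|\nabla\psi|^2+\frac{\beta_\pm}{2}(\Delta\psi-d).
\end{equation}

\emph{Step I: inside $B$.} Here $|\nabla\psi|^2=2\psi$, so the right side of \eqref{eq:Lw} equals
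\[
\pm\frac{2\kappa\psi}{t}-\kappa^2\psi+\frac{\beta_\pm}{2}(\Delta\psi-d).
\]
By \eqref{eq:comp}, $|\Delta\psi-d|\le\kappa\psi$, so the last two terms total at most $(\frac12+\frac34)\kappa\psi/t$ in absolute value. Hence $\pm Lw_\pm\ge0$ on $B$. Also $w_\pm=\rme^{\pm\theta_t/2}J\varphi_t$ on $B$, so \eqref{eq:comp} gives
\begin{equation}\label{eq:wphi}
\rme^{-\theta_t}\varphi_t\le w_-\le w_+\le\rme^{\theta_t}\varphi_t\qquad\text{on }B.
\end{equation}

\emph{Step II: outside $B$.} For $t\le t_\star$ and small $c_0$,
\[
\beta_\pm\psi\ge\frac1{16K^2t}\ge\frac{d}{16\sqrt{c_0t}}\ge6d\log\frac1t .
\]
Thus $w_\pm\le t^{5d}$, and \eqref{eq:Lw} gives $|Lw_\pm|\lesssim d\,t^{5d-2}\le c_0t^2$. So both $w_\pm$ and $|Lw_\pm|$ are at most $t^2$ off $B$.

\emph{Step III: comparison.} We have shown that $\pm Lw_\pm\ge-t^2$ on $(0,t_\star]\times\cM$. Since $L(t^2)=2t\ge t^2$, the maximum principle started at time $\tau\in(0,t)$ gives
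\[
\pm\Big(w_\pm(t,y)-\int H_{t-\tau}(z,y)\,w_\pm(\tau,z)\,\mu(\rmd z)\Big)+t^2\ge0 .
\]
As $\tau\to0$, the measures $w_\pm(\tau,\cdot)\mu$ converge weakly to the unit mass at $x$, by \eqref{eq:wphi} and Step~II. Therefore $w_--t^2\le H_t(x,\cdot)\le w_++t^2$. Now apply \eqref{eq:wphi} on $B$, and $0\le w_\pm\le t^2$ off $B$.
\end{proof}

\section{Initialization error}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
Fix $x$, and put $V(t)=H_t(x,x)-1=\|H_{t/2}(x,\cdot)-1\|_{L^2(\mu)}^2$. The spectral gap gives $V(t)\le\rme^{-\lambda_1(t-\tau)/2}V(\tau)$ for $t\ge\tau>0$. Lemma~\ref{lem:barrier} at the point $x$, where $\theta_t\le c_0$, gives
\[
\tfrac12\le(2\pi t)^{d/2}\,V(t)\le2\qquad(0<t\le t_\star).
\]
Comparing the times $t_\star/2$ and $t_\star$, we find $\rme^{\lambda_1t_\star/4}\le4\cdot2^{d/2}$. Thus $\lambda_1t_\star\le7d$, and so $T\ge t_\star$. By Cauchy--Schwarz,
\[
\TV\big(H_T(x,\cdot),\mu\big)^2\le V(2T)\le\rme^{-\lambda_1T/2}\,V(t_\star)\le\rme^{-\lambda_1T/2}\,t_\star^{-d/2}.
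\]
Take square roots and average over $x\sim p_0$.
\end{proof}

\section{Score matching and reset errors}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
Given $x$, the laws $\Pi_3$ and $\Pi_4$ apply the same Markov kernel $u\mapsto y$ to $\cN(hs_t(x),hI)$ and to $\cN(h\hat s_t(x),hI)$. So \eqref{eq:cond} and \eqref{eq:gauss} give $\Hel^2(\Pi_3,\Pi_4)\le he_k^2/4$.

The constructions of $\Pi_2$ and $\Pi_3$ agree unless $|hs_t(x)+\sqrt h\,\xi|>h^{1/4}$. By $\Hel^2\le\TV$ and Markov's inequality,
\[
\tfrac12\Hel^2(\Pi_2,\Pi_3)\le\bbP\big(|s_t(x)|>\tfrac12h^{-3/4}\big)+\bbP\big(|\xi|>\tfrac12h^{-1/4}\big)\le16h^3b(t)^2+256h^2\,\bbE|\xi|^8 .
\]
Now use Lemma~\ref{lem:mom}, $h\le1$, and $\bbE|\xi|^8\le105d^4$.
\end{proof}

\section{Discretization error}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Write $f_\tau=\sqrt{p_\tau}$, $Z=\frac12\langle s_t(x),u\rangle$ and $\sigma^2=\frac h4|s_t(x)|^2$. Under $m$ and given $x$, we have $Z\sim\cN(0,\sigma^2)$. Let $\|\cdot\|$ denote the norm of $L^2(m)$.

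\emph{Step I: lifting to $T\cM$.} Consider the map $(x,u)\mapsto(x,\exp_xu)$. It sends the measure $p_t(x)\rme^{2Z-2\sigma^2}m$ to $\Pi_2$, because $\rme^{2Z-2\sigma^2}$ is the density of $\cN(hs_t(x),hI)$ relative to $\cN(0,hI)$.

The same map sends $p_{t-h}(\exp_xu)\,m$ to $\Pi_1$. To see this, write $\Phi_1(x,u)=(y,-v)$, so that $y=\exp_xu$ and $x=\exp_yv$. The map $(x,u)\mapsto(y,v)$ preserves $m$, by Liouville's theorem and the symmetry of the Gaussian. Under $p_{t-h}(y)\,m$ we therefore have $y\sim p_{t-h}$ and, given $y$, $v\sim\cN(0,hI)$. This is the definition of $\Pi_1$.

Since $\Hel$ does not increase under a map,
\[
\Hel(\Pi_1,\Pi_2)\le\big\|f_{t-h}(\exp_xu)-f_t(x)\rme^{Z-\sigma^2}\big\|\le\|E_1\|+\|E_2\|+\|E_3\|,
\]
where
\begin{align*}
E_1&=(f_{t-h}-f_t)(\exp_xu),\\
E_2&=f_t(\exp_xu)-f_t(x)(1+Z),\\
E_3&=f_t(x)\big(1+Z-\rme^{Z-\sigma^2}\big).
\end{align*}

\emph{Step II: the three remainders.} Under $m$, the point $\exp_xu$ has law $\mu$. Since $\partial_\tau f_\tau=\frac14f_\tau\,\Delta p_\tau/p_\tau$,
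\[
\|E_1\|=\|f_{t-h}-f_t\|_{L^2(\mu)}\le\frac14\int_{t-h}^ta(\tau)\,\rmd\tau .
\]

Next, $f_t(x)Z=\langle\nabla f_t(x),u\rangle$. Taylor's formula along the geodesic gives $E_2=\int_0^1(1-\tau)\,F\circ\Phi_\tau\,\rmd\tau$, where $F(x,u)=\nabla^2f_t(x)(u,u)$. By Liouville's theorem and the formula for Gaussian fourth moments,
\[
\|E_2\|\le\frac12\|F\|=\frac h2\Big(\int\big[(\Delta f_t)^2+2|\nabla^2f_t|^2\big]\rmd\mu\Big)^{1/2}\lesssim h\,\big(a(t)+b(t)+c(t)\big).
\]
The last step uses $\Delta f_t=f_t\big(\frac12\Delta p_t/p_t-\frac14|s_t|^2\big)$ and $\nabla^2f_t=f_t\big(\frac12\nabla^2\log p_t+\frac14s_t\otimes s_t\big)$.

Finally, a Gaussian integral and the inequality $\rme^{-\sigma^2/2}\ge1-\sigma^2/2$ give
\[
\bbE\big[(1+Z-\rme^{Z-\sigma^2})^2\,\big|\,x\big]=2+\sigma^2-2(1+\sigma^2)\rme^{-\sigma^2/2}\le\sigma^4,
\]
so $\|E_3\|\le h\,b(t)/4$. By Lemma~\ref{lem:mom}, each of the three norms is $\lesssim d^2\big(K+(t-h)^{-1}\big)h$.
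\end{proof}

\section{Brownian motion simulation error}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
By \eqref{eq:cond}, it suffices to bound $\Hel\big(H_h(x,\cdot),\sfG_h(x,\cdot)\big)$ for every $x$. We compare both measures with $\varphi_h$. Taking square roots in Lemma~\ref{lem:barrier} gives
\[
\big|\sqrt{H_h(x,\cdot)}-\sqrt{\varphi_h}\big|\le(\rme^{\theta_h/2}-1)\sqrt{\varphi_h}+2h\le\theta_h\rme^{\theta_h/2}\sqrt{\varphi_h}+2h .
\]
In the normal coordinates $u=\sqrt h\,\xi$, the function $\theta_h$ becomes $\Theta=\kappa h(|\xi|^2+d)$. We have $\bbE\Theta^4\lesssim(\kappa hd)^4$. Since $\kappa hd\le c_0$, we also have $\bbE\,\rme^{2\Theta}=\rme^{2\kappa hd}(1-4\kappa h)^{-d/2}\lesssim1$. By $\mu(\cM)=1$ and Cauchy--Schwarz,
\[
\Hel\big(H_h(x,\cdot),\varphi_h\big)\le\big(\bbE[\Theta^2\rme^{\Theta}]\big)^{1/2}+2h\lesssim d^2Kh .
\]
On the other side, $\sfG_h(x,\cdot)-\varphi_h\mu$ is a positive measure of mass $\bbP(\sqrt h\,|\xi|\ge r)$. Hence
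\[
\Hel^2\big(\varphi_h,\sfG_h(x,\cdot)\big)\le\bbP\big(\sqrt h\,|\xi|\ge r\big)\le h^2r^{-4}\,\bbE|\xi|^4\le48\,d^2K^4h^2 .
\]
The triangle inequality completes the proof.
\end{proof}

\section{Proof of main results}

\begin{proof}[Proof of Theorem~\ref{thm}]
We may assume \eqref{eq:h} and $\varepsilon<2$. Put $A=d\log(Kd)+1$, and note that $A\ge d$ and $d\log(1/t_\star)\lesssim A$. The hypothesis on $T$ gives $\lambda_1T\ge C\big((1-\log2)A+\log(2/\varepsilon)\big)$. For large $C$, this is at least $7d+d\log(1/t_\star)+4\log(2/\varepsilon)$. Lemma~\ref{lem:init} then yields $\TV(p_T,\mu)\le\varepsilon$.

By Lemmas~\ref{lem:score}, \ref{lem:drift} and~\ref{lem:sim} and the triangle inequality, there is a universal constant $C_1$ such that
\[
\Hel\big(p_{t_k}\otimes\sfK_k,\ p_{t_k}\otimes\discK_k\big)\le\tfrac12\sqrt h\,e_k+C_1d^2(K^2+\delta^{-1})h,\qquad1\le k\le N.
\]
Apply Lemma~\ref{lem:chain} with $\pi_k=p_{t_k}$, $P_k=\sfK_k$ and $Q_k=\discK_k$. Minkowski's inequality, Assumption~\ref{as:score} and $Nh\le T$ give
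\[
\TV\big(p_\delta,\ p_T\discK_N\cdots\discK_1\big)\le5\esc+10\,C_1d^2(K^2+\delta^{-1})\sqrt{hT}.
\]
Finally, $\mathsf{Law}(Y_0)=\mu\discK_N\cdots\discK_1$ is within $\TV(p_T,\mu)\le\varepsilon$ of $p_T\discK_N\cdots\discK_1$. The theorem follows with $C'=\max\{10C_1,2/c_0\}$.
\end{proof}

\end{document}
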